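# No Step Size Repairs Row Normalization in Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Lin (2026) proved that NorMuon needs $\Omega(m\Delta L\epsilon^{-2})$ iterations to find an $\epsilon$-stationary point over $\mathbb R^{m\times n}$ in operator-norm geometry, a factor of $m$ more than Muon. Their hard function is nonconvex and is built against one given deterministic step-size rule. This raises a question: *can convexity, line search, randomization or long steps remove the cost of row normalization?* We show that they cannot. For $m\ge406$ and $n\ge6$, we construct a least-squares objective with four residuals on which NorMuon with exact polar computation needs $\Omega(m\Delta L\epsilon^{-2})$ iterations. The same objective works for every nonnegative step-size sequence, even one chosen in hindsight, and for all fixed momentum parameters. Muon minimizes it in two steps, and needs $O(\log(\Delta L/\epsilon^2))$ steps under a geometric schedule. We also obtain the tight dependence on the rank of the momentum and a tight linear rate. The cause is a ratchet: row normalization couples the columns of the update so that undoing a long step destroys more progress than the step made.

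## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its gradient momentum. NorMuon (Li et al., 2026) then rescales the rows of this factor, so that all neurons receive updates of similar size. The extra operation helps in language model pretraining, but it has a price in the worst case. For an objective that is $L$-smooth in the operator norm and has initial gap $\Delta$, Muon finds an $\epsilon$-stationary point in $O(\Delta L\epsilon^{-2})$ iterations (Shen et al., 2026). Zhang and Lin (2026) showed that the corresponding complexity of NorMuon is $\Theta(m\Delta L\epsilon^{-2})$, where $m$ is the number of rows.

Their lower bound uses a resisting oracle. It fixes a deterministic step-size rule, computes where that rule will stop along one ray, and places a bump in the derivative at each stop. The function is nonconvex and changes with the rule, which is why their experiments use a different, least-squares benchmark. The argument does not cover a rule that draws random numbers, performs a line search, or is tuned on the objective.

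Such freedoms often matter. On convex quadratics, gradient descent is accelerated by Chebyshev step sizes (Young, 1953) and by momentum (Polyak, 1964). With step sizes chosen in hindsight, it terminates after one step for each distinct nonzero eigenvalue of the Hessian. Long steps also accelerate it on general smooth convex functions (Altschuler and Parrilo, 2025). One might therefore expect the guarantee for NorMuon to improve substantially once the objective is quadratic and the schedule is well chosen.

In this paper, we show that it improves by at most a constant factor. Our objective has one stiff and one flat complex residual. To make fast progress on the flat residual, NorMuon must take long steps, which excite the stiff one. The row-normalized update no longer has orthogonal columns, and as a result every step that reduces a large stiff residual increases the flat one. We prove that this loss cancels the gain for every step-size sequence and every momentum parameter.

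**Contributions.**

1. We give one least-squares objective on which every run of NorMuon needs $\Omega(m\Delta L\epsilon^{-2})$ iterations, with a constant independent of the step sizes and momentum parameters. Thus, the best-tuned NorMuon on a quadratic with a rank-four Hessian has the same worst-case order as constant-step NorMuon on all smooth nonconvex functions. Muon solves this objective in two steps.
2. We show that the slowdown does not rely on rank deficiency. The momentum can have rank $r$ throughout the run, including full column rank, and the factor is then $m-r$, which is tight. Under the Polyak–Łojasiewicz (PL) inequality with constant $\mu$, we show that halving the objective gap takes $\Omega(mL/\mu)$ iterations for every tuning.

**Related works.** The closest work is Zhang and Lin (2026), whose setting we adopt. We also borrow their source of the factor $m$: a row with a large gradient moves slowly when many light rows are amplified. Their lower bound covers all $m\ge2$ and $n\ge1$ and has a much better constant. Ours removes both the nonconvexity and the dependence on the step-size rule.

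Dewulf et al. (2026) pointed out that row normalization moves the update away from the polar factor. Kim et al. (2026) showed that such compositions generally fail to be linear minimization oracles. We turn this structural defect into an iteration lower bound. For Muon on quadratics, Gonon et al. (2026) and Jawanpuria et al. (2026) established obstructions at constant step sizes. Further topics are discussed in Appendix A.

## 2 Preliminaries and Technical Background

### 2.1 Muon and NorMuon

We minimize a differentiable $F:\mathbb R^{m\times n}\to\mathbb R$ using exact gradients. For a real or complex matrix with compact SVD $Z=U\Sigma V^*$, let $\operatorname{Polar}(Z)=UV^*$, with $\operatorname{Polar}(0)=0$.

**Algorithm 1 (NorMuon with exact polar computation).** Start from $X_0$, $M_0=0$ and $v_0=0$. For $t=0,1,\ldots$ and each row $j$, compute

$$M_{t+1}=\beta_1M_t+(1-\beta_1)\nabla F(X_t),\qquad O_{t+1}=\operatorname{Polar}(M_{t+1}),$$

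$$v_{t+1,j}=\beta_2v_{t,j}+\tfrac{1-\beta_2}{n}\|[O_{t+1}]_{j,:}\|_2^2,\qquad [\overline O_{t+1}]_{j,:}=\frac{[O_{t+1}]_{j,:}}{\sqrt{v_{t+1,j}}+\alpha},$$

$$D_{t+1}=\frac{0.2\sqrt{mn}}{\|\overline O_{t+1}\|_F}\,\overline O_{t+1},\qquad X_{t+1}=X_t-\eta_tD_{t+1}.$$

A zero row stays zero under normalization. Muon is the same recursion with $D_{t+1}=O_{t+1}$.

### 2.2 Assumptions and basic properties

We write $F^\star=\inf F$ and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$. A point $X$ is $\epsilon$-stationary if $\|\nabla F(X)\|_{\rm nuc}\le\epsilon$.

**Assumption 2.1.** For all $X,Y$, we have $\|\nabla F(X)-\nabla F(Y)\|_{\rm nuc}\le L\|X-Y\|_{\rm op}$.

Integrating along a segment gives the descent inequality

$$F(Y)\le F(X)+\langle\nabla F(X),Y-X\rangle+\tfrac L2\|Y-X\|_{\rm op}^2.\tag{2.1}$$

The PL inequality below is used only for linear rates.

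**Assumption 2.2.** For all $X$, we have $\|\nabla F(X)\|_{\rm nuc}^2\ge2\mu(F(X)-F^\star)$.

A *four-residual least-squares objective* is a sum of squares of four real affine functions of $X$. We call a run of Algorithm 1 *admissible* if

$$\beta_1,\beta_2\in[0,1),\qquad 0\le\alpha\le\tfrac12\sqrt{\tfrac{1-\beta_2}{mn}},\qquad \eta_t\ge0\ \text{ for all }t.$$

The step sizes are otherwise arbitrary, and all parameters may depend on $F$. Our construction has a rank parameter $r$, for which we require

$$r\text{ is even},\qquad 6\le r\le n,\qquad m\ge r+400.\tag{2.2}$$

## 3 Main Results

We state the results and explain the ideas here. Complete proofs appear in Appendix B. Throughout, $c>0$ is a universal constant. The proofs give $c=10^{-11}$, which we have not tried to optimize.

### 3.1 Stationarity

**Theorem 3.1.** *Let $(m,n,r)$ satisfy (2.2), and let $X_0\in\mathbb R^{m\times n}$, $\Delta,L>0$ and $\epsilon\in(0,\frac14\sqrt{\Delta L})$. There is a four-residual least-squares objective $F$, satisfying Assumption 2.1 and $F(X_0)-F^\star\le\Delta$, such that every admissible run of Algorithm 1 satisfies*

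$$\|\nabla F(X_t)\|_{\rm nuc}>\epsilon\quad\text{for all }0\le t\le\frac{c\,(m-r)\Delta L}{\epsilon^2}.$$

*Moreover, $\operatorname{rank}(M_t)=r$ for all $t\ge1$.*

Taking $r=6$ gives $\Omega(m\Delta L\epsilon^{-2})$. This matches the $O(m\Delta L\epsilon^{-2})$ bound of Zhang and Lin (2026, Theorem 3.2), which holds under Assumption 2.1 alone with $\beta_1=0$, fixed $\beta_2$ and a constant step size.

Since the objective is fixed before the run, Theorem 3.1 covers every line search and every realization of a randomized schedule. It also covers any positive rescaling of $D_{t+1}$, such as the practical variant that matches the Frobenius norm of Muon's update.

The objective is easy without row normalization.

**Theorem 3.2.** *Apply Muon with $\beta_1=0$ to the objective in Theorem 3.1.*

*(i) There are $\eta_0,\eta_1\ge0$ such that $F(X_2)=F^\star$.*

*(ii) If $\eta_t=0.9^t\eta_0$ with $\eta_0\ge\Delta/\epsilon$, then $\|\nabla F(X_t)\|_{\rm nuc}\le\frac{10}{9}L\eta_t$ for all $t$. In particular, $\eta_0=\Delta/\epsilon$ yields an $\epsilon$-stationary point in $O(\log(\Delta L/\epsilon^2))$ iterations.*

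Hence, when both methods are tuned on the problem, the ratio of their iteration counts is unbounded even in a fixed dimension.

### 3.2 Linear rates and tightness

**Theorem 3.3.** *Let $(m,n,r)$ satisfy (2.2), and let $X_0\in\mathbb R^{m\times n}$ and $0<\mu\le L/40$. There is a four-residual least-squares objective $F$, satisfying Assumptions 2.1 and 2.2 and $F(X_0)>F^\star=0$, with the following properties.*

*(i) Every admissible run satisfies $F(X_t)\ge\frac12F(X_0)$ for all $t\le c(m-r)L/\mu$.*

*(ii) Every admissible run with $\beta_1=0$ satisfies*

$$F(X_t)\ge\tfrac12\exp\Big(-\frac{\mu t}{c(m-r)L}\Big)F(X_0)\quad\text{for all }t\ge0.$$

Part (i) shows that neither Chebyshev-type schedules nor heavy-ball momentum give NorMuon a square-root dependence on $L/\mu$. The next result, a short refinement of the alignment argument of Zhang and Lin (2026), shows that $m-r$ is the correct factor.

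**Theorem 3.4.** *Suppose that Assumption 2.1 holds. Run Algorithm 1 with $\beta_1=\beta_2=\alpha=0$ and $\eta_t=\langle\nabla F(X_t),D_{t+1}\rangle/(L\|D_{t+1}\|_{\rm op}^2)$. Whenever $\operatorname{rank}\nabla F(X_t)\ge r\ge1$, we have $\eta_t>0$ and*

$$F(X_{t+1})\le F(X_t)-\frac{\|\nabla F(X_t)\|_{\rm nuc}^2}{2L(m-r+1)}.$$

If the rank condition holds along the run, as it does on our objectives, this gives an $\epsilon$-stationary point within $\lceil2(m-r+1)\Delta L\epsilon^{-2}\rceil$ iterations. Under Assumption 2.2, it contracts the gap by the factor $1-\frac{\mu}{(m-r+1)L}$ per iteration. Theorems 3.1 and 3.3 are therefore tight up to constants.

### 3.3 Proof sketches

**The ratchet.** We group the four real residuals into two complex ones and set $f=|y|^2+\omega^{-1}|s|^2$, where $s$ changes at a small rate $\omega$. Let $p$ and $q$ be the momentum sums of $y$ and $s$, and write $\hat z=z/|z|$. Up to small corrections, one NorMuon step is

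$$y\leftarrow y-\big(g+(3+\mathrm i)h\big)\hat p,\qquad s\leftarrow s-\omega\big(h-(2+\mathrm i)g\big)\hat q,$$

where $g=\gamma|p|$, $h=\gamma|q|$, and the schedule chooses $\gamma\ge0$.

Suppose that $y\approx0$ and we take a long step. It reduces $|s|$ by $\omega h$ and raises $|y|$ to about $3h$. Removing this overshoot requires $g\approx3h$, which increases $|s|$ by about $6\omega h$. For Muon, both cross coefficients $3+\mathrm i$ and $-(2+\mathrm i)$ are replaced by $+1$, so there is no such penalty.

**Momentum.** Heavy momentum might hide the overshoot by keeping $|p|$ small while $y$ oscillates. The imaginary parts prevent this. Every step adds a positive amount to the angular momentum $\operatorname{Im}(p\,y^*)$, which limits the total size of the steps taken while $|p|$ is comparable to $|y|$ or larger. At the remaining steps, $p$ passes close to the origin at high speed. Between two such passages $y$ must turn around, and we charge each passage to the length of that turn.

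Together these bounds give $\sum_{t<T}h_t\le0.7\sum_{t<T}g_t+O(T\max_{t\le T}|s_t|+|y_T|)$, uniformly in $\beta_1$. It follows that the two residuals cannot both be small before time $\Omega(1/\omega)$.

**The factor $m$.** We add to the flat residual a diagonal block of nuclear norm $\Theta(\sqrt m)$. Its rows move at relative speed $O(1/\sqrt m)$, so the dynamics barely change. The gradient norm, however, grows by a factor $\Theta(\sqrt m)$, and rescaling gives $1/\omega=\Theta(m\Delta L\epsilon^{-2})$.

## 4 Conclusion

The worst-case complexity of NorMuon is attained on a single least-squares problem, whatever the step sizes and fixed momentum parameters. An explanation of its practical advantage therefore cannot rest on convexity, a quadratic model, full column rank or schedule tuning alone.

Our proof needs $n\ge6$, nonnegative step sizes and the momentum recursion of Algorithm 1. It also uses the exact polar factor at arbitrarily small singular values. We do not settle the question for Newton–Schulz approximations, Nesterov momentum or time-varying $\beta_1$.

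## A Further Related Works

**Limits of scheduling and momentum.** Ma and Chen (2026) bound the acceleration available to gradient descent from predetermined schedules. Goujaud et al. (2025) rule out heavy-ball acceleration on smooth strongly convex functions. Such results need non-quadratic examples, since both methods accelerate on quadratics. Du and Su (2026) prove a lower bound with adaptive scalar step sizes for a class containing both gradient descent and Muon. In contrast, our example is easy for Muon and isolates the effect of row normalization.

**Counterexamples for normalized updates.** Oscillation across a valley drives the nonsmooth examples of Karimireddy et al. (2019) for sign descent and of Parshakova et al. (2026) for Muon, and the first of these inspired our stiff residual. Smirnova and Kravatskiy (2026) show that the entrywise sign of the polar factor can be an ascent direction. That mechanism is unavailable here, because NorMuon without first-moment momentum always uses a descent direction (Zhang and Lin, 2026).

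**Tools.** The formula for a $2\times2$ polar factor is classical (Uhlig, 1981). Our angular momentum identity is the standard Wronskian identity for three-term recurrences. Rotational fields are known to destabilize momentum methods; see Ochoa et al. (2025). In our example the objective is convex, and the rotation is created by the optimizer.

## B Missing Proofs

We write $\beta=\beta_1$, use $^*$ for the conjugate transpose, and set $\hat z=z/|z|$ for nonzero $z\in\mathbb C$. We use the convention $0^0=1$.

### B.1 The hard objective

Under (2.2), define

$$d=\tfrac r2,\qquad k=\Big\lfloor\tfrac{m-r}2\Big\rfloor+1,\qquad \lambda=\tfrac{2}{\sqrt{m-r}}\le\tfrac1{10},\qquad \Gamma=\tfrac1{40\lambda},\qquad R=\sqrt{11}+\Gamma.$$

Then $R^2\ge\max\{11,(m-r)/6400\}$. Fix $\omega\in(0,R^{-2}]$, so that $\omega\le1/11$.

For $Z\in\mathbb C^{d\times d}$, obtain $\widetilde Z$ by replacing the second row of $Z$ with $k$ copies of that row, each divided by $\sqrt k$. Let $\mathcal E(Z)\in\mathbb R^{m\times n}$ be the matrix

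$$\begin{pmatrix}\operatorname{Re}\widetilde Z&-\operatorname{Im}\widetilde Z\\ \operatorname{Im}\widetilde Z&\operatorname{Re}\widetilde Z\end{pmatrix}$$

padded with zeros. It fits because $2(d+k-1)\le m$ and $2d\le n$.

Row replication is left multiplication by an isometry, and the real representation preserves products and adjoints. Hence $\mathcal E$ is real-linear, doubles the multiplicity of each nonzero singular value, and satisfies

$$\operatorname{Polar}(\mathcal E(Z))=\mathcal E(\operatorname{Polar}(Z)),\qquad\langle\mathcal E(Z),\mathcal E(Y)\rangle=2\operatorname{Re}\operatorname{tr}(Z^*Y).$$

For $X\in\mathbb R^{m\times n}$, let $\phi_Z(X)=\frac12\langle\mathcal E(Z),X\rangle+\frac{\mathrm i}2\langle\mathcal E(\mathrm iZ),X\rangle$. For every $z\in\mathbb C$,

$$\phi_Z(\mathcal E(Y))=\operatorname{tr}(Z^*Y),\qquad \operatorname{Re}(z^*\phi_Z(X))=\tfrac12\langle\mathcal E(zZ),X\rangle,\qquad|\phi_Z(X)|\le\|Z\|_{\rm nuc}\|X\|_{\rm op}.\tag{B.1}$$

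The last relation follows from the second by maximizing over $|z|=1$.

Let $u=(2-\mathrm i,1)^\top$ and $w=(3-\mathrm i,1)^\top$, and define the block-diagonal matrices

$$A=[\,u,\ 0\,]\oplus0_{d-2},\qquad B=[\,0,\ w\,]\oplus\tfrac{\Gamma}{d-2}I_{d-2}.$$

They are supported on disjoint columns, with $\|A\|_{\rm nuc}=\sqrt6$ and $\|B\|_{\rm nuc}=R$. Our objective is

$$f(X)=|y(X)|^2+\omega^{-1}|s(X)|^2,\qquad y(X)=1+\phi_A(X),\qquad s(X)=1+\omega\phi_B(X).$$

Splitting $y$ and $s$ into real and imaginary parts shows that it is a four-residual least-squares objective.

**Lemma B.1.** *The function $f$ has minimum $0$ and satisfies Assumption 2.1 with constant $14$. Moreover, $\nabla f=\mathcal E(yA+sB)$, and*

$$2\max\{\sqrt6|y|,R|s|\}\le\|\nabla f\|_{\rm nuc}\le2(\sqrt6|y|+R|s|),\tag{B.2}$$

$$f\ge\tfrac56\,(|s|+\omega|y|)^2f(0).\tag{B.3}$$

*Proof.* Since $\operatorname{tr}(A^*B)=0$, the map $X\mapsto(y,s)$ is onto $\mathbb C^2$, so the minimum is $0$. The gradient formula follows from the second relation in (B.1). The third relation then bounds the smoothness constant by $2(6+\omega R^2)\le14$.

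Setting columns to zero cannot increase the nuclear norm. This fact and the triangle inequality give (B.2).

Finally, Cauchy–Schwarz gives $(|s|+\omega|y|)^2\le(1+\omega)\omega f$. Since $\omega f(0)=1+\omega$ and $(1+\omega)^2\le6/5$, we obtain (B.3). ∎

Consider an admissible run on $f$ from $X_0=0$. Let $y_t=y(X_t)$ and $s_t=s(X_t)$, so that $y_0=s_0=1$. Define

$$p_0=q_0=0,\qquad p_{t+1}=\beta p_t+y_t,\qquad q_{t+1}=\beta q_t+s_t.$$

By Lemma B.1, $M_{t+1}=(1-\beta)\,\mathcal E(p_{t+1}A+q_{t+1}B)$.

**Lemma B.2.** *For every $t\ge0$, the numbers $p_{t+1}$ and $q_{t+1}$ are nonzero, $\operatorname{rank}(M_{t+1})=r$, and*

$$y_{t+1}=y_t-a_t\hat p_{t+1},\qquad s_{t+1}=s_t-\omega b_t\hat q_{t+1}\tag{B.4}$$

*for some $a_t,b_t\in\mathbb C$. Moreover, there is $\gamma_t\ge0$ such that $g_t=\gamma_t|p_{t+1}|$ and $h_t=\gamma_t|q_{t+1}|$ satisfy*

$$2.8h_t\le\operatorname{Re}a_t\le1.5g_t+3h_t,\qquad0.9h_t\le\operatorname{Im}a_t\le h_t,\qquad2.9h_t\le|a_t|\le1.5g_t+3.2h_t,\tag{B.5}$$

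$$\operatorname{Re}b_t\le2.1h_t-1.6g_t,\qquad\operatorname{Im}b_t\le-0.9g_t,\qquad|b_t|\le2.1h_t+2.4g_t.\tag{B.6}$$

*Proof.* We have $p_1=q_1=1$. Suppose that $p_j,q_j\ne0$ for $1\le j\le t+1$ and that the claims hold at all earlier steps. We prove them at step $t$ and then show that $p_{t+2},q_{t+2}\ne0$. Abbreviate $p=p_{t+1}$ and $q=q_{t+1}$.

*Step 1: the polar factor.* For an invertible $2\times2$ matrix $N=U\operatorname{diag}(\sigma_1,\sigma_2)V^*$, we have $|\det N|\,(N^*)^{-1}=U\operatorname{diag}(\sigma_2,\sigma_1)V^*$. Therefore

$$\operatorname{Polar}(N)=\frac{N+|\det N|\,(N^*)^{-1}}{\|N\|_{\rm nuc}}.$$

Let $u'=(-1,3+\mathrm i)^\top$ and $w'=(1,-2-\mathrm i)^\top$. Direct computation gives $\det[u,w]=-1$ and $[u,w]^*[u',w']=I_2$. Thus $N=[pu,qw]$ is invertible and $M_{t+1}$ has rank $r$. Moreover, $O_{t+1}=\mathcal E(Q)$ for the unitary matrix

$$Q=\frac1{\nu_t}\Big[\hat p\,(|p|u+|q|u'),\ \ \hat q\,(|q|w+|p|w')\Big]\oplus\hat q\,I_{d-2},$$

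where

$$\nu_t^2=\|N\|_{\rm nuc}^2=\|N\|_F^2+2|\det N|=6|p|^2+11|q|^2+2|p||q|.\tag{B.7}$$

*Step 2: row normalization.* Since $Q$ is unitary, the $2k$ rows of $O_{t+1}$ arising from the second row of $Q$ have squared norm $1/k$. All other rows, apart from the padding, have norm $1$. The same was true at each earlier step. With $\theta=(1-\beta_2^{t+1})/n$, the corresponding entries of $v_{t+1}$ are therefore $\theta/k$ and $\theta$. It follows that

$$\eta_tD_{t+1}=\eta_t'\,\mathcal E(W_tQ),\qquad W_t=\operatorname{diag}(\lambda_t,1,\lambda_t,\ldots,\lambda_t),$$

where $\eta'_t$ is a positive multiple of $\eta_t$ and

$$0<\lambda_t=\frac{\sqrt{\theta/k}+\alpha}{\sqrt\theta+\alpha}\le\frac1{\sqrt k}+\alpha\sqrt{\frac n{1-\beta_2}}\le\sqrt{\frac2{m-r}}+\frac1{2\sqrt m}\le\lambda.$$

*Step 3: the residuals.* By (B.1), we have $y_{t+1}=y_t-\eta'_t\operatorname{tr}(A^*W_tQ)$ and $s_{t+1}=s_t-\omega\eta_t'\operatorname{tr}(B^*W_tQ)$. Set $\gamma_t=\eta_t'/\nu_t$. Evaluating the traces gives (B.4) with

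$$\begin{aligned}a_t&=(1+5\lambda_t)\,g_t+\big(3-2\lambda_t+(1-\lambda_t)\mathrm i\big)h_t,\\ b_t&=(1+10\lambda_t)\,h_t-\big(2-3\lambda_t+(1-\lambda_t)\mathrm i\big)g_t+\Gamma\lambda_t\eta_t'.\end{aligned}\tag{B.8}$$

By (B.7), $\eta_t'\le4(g_t+h_t)$, so $0\le\Gamma\lambda_t\eta_t'\le0.1(g_t+h_t)$. Together with $0<\lambda_t\le0.1$, this yields (B.5) and (B.6).

*Step 4: the next momentum is nonzero.* If $\eta_0=\cdots=\eta_t=0$, all residuals so far equal $1$, and $p_{t+2}=q_{t+2}>0$. If $\beta=0$ and $\eta_t=0$, then $(p_{t+2},q_{t+2})=(p,q)$. In every other case, $\beta^{t-j}\gamma_j>0$ for some $j\le t$.

For $j\le t$, (B.4) and $p_{j+1}=\beta p_j+y_j$ give

$$\operatorname{Im}(p_{j+1}y_{j+1}^*)=\beta\operatorname{Im}(p_jy_j^*)+|p_{j+1}|\operatorname{Im}a_j.\tag{B.9}$$

Unrolling this identity and using (B.5), we obtain

$$\operatorname{Im}(p_{t+1}p_{t+2}^*)=\operatorname{Im}(p_{t+1}y_{t+1}^*)=\sum_{j=0}^t\beta^{t-j}|p_{j+1}|\operatorname{Im}a_j>0.$$

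Hence $p_{t+2}\neq0$. The same computation with (B.6) gives $\operatorname{Im}(q_{t+1}q_{t+2}^*)<0$, so $q_{t+2}\ne0$. ∎

### B.2 Proof of Theorem 3.1

The next lemma controls the path length of $y_t$ uniformly in the momentum parameter.

**Lemma B.3.** *For $T\ge1$, let $\mathcal N=\{0\le t<T:36|p_{t+1}|<|y_{t+1}|\}$ and $\mathcal F=\{0,\ldots,T-1\}\setminus\mathcal N$. Then*

$$\sum_{t\in\mathcal F}\operatorname{Im}a_t\le12\Big(\big(1+(1-\beta)T\big)\sum_{t<T}|p_{t+1}|\operatorname{Im}a_t\Big)^{1/2},\tag{B.10}$$

$$\frac89\sum_{t\in\mathcal N}|a_t|\le|y_0|+|y_T|+\sum_{t\in\mathcal F}|a_t|.\tag{B.11}$$

*Proof.* Let $J_t=\operatorname{Im}(p_ty_t^*)$. Then $J_0=0$, and (B.9) gives $J_{t+1}\ge\beta J_t\ge0$. For $t\in\mathcal F$, we have $J_{t+1}\le|p_{t+1}||y_{t+1}|\le36|p_{t+1}|^2$, and so

$$|p_{t+1}|\operatorname{Im}a_t=J_{t+1}-\beta J_t\le2\sqrt{J_{t+1}}\big(\sqrt{J_{t+1}}-\sqrt{\beta J_t}\big)\le12|p_{t+1}|\big(\sqrt{J_{t+1}}-\sqrt{\beta J_t}\big).$$

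The last difference is nonnegative for every $t$. We divide by $|p_{t+1}|$ and extend the sum on the right to all $t<T$. Using $1-\sqrt\beta\le1-\beta$ and Cauchy–Schwarz, we get

$$\frac1{12}\sum_{t\in\mathcal F}\operatorname{Im}a_t\le\sqrt{J_T}+(1-\beta)\sum_{t<T}\sqrt{J_t}\le\big(1+(1-\beta)T\big)^{1/2}\Big(J_T+(1-\beta)\sum_{t<T}J_t\Big)^{1/2}.$$

Summing (B.9) shows that $J_T+(1-\beta)\sum_{t<T}J_t=\sum_{t<T}|p_{t+1}|\operatorname{Im}a_t$. This proves (B.10).

For (B.11), we may assume that $\mathcal N$ is nonempty. Let $t<t'$ be consecutive elements of $\mathcal N$. Then

$$p_{t'+1}-\beta^{t'-t}p_{t+1}=\sum_{j=t+1}^{t'}\beta^{t'-j}y_j.$$

The weights on the right are nonnegative and sum to at least $1$. Hence some convex combination $z$ of $y_{t+1},\ldots,y_{t'}$ satisfies

$$|z|\le|p_{t+1}|+|p_{t'+1}|\le\tfrac1{36}\big(|y_{t+1}|+|y_{t'+1}|\big).$$

For each $j\in\{t+1,\ldots,t'\}$, (B.4) gives $|y_{t+1}-y_j|+|y_j-y_{t'}|\le\sum_{t<l<t'}|a_l|$. By convexity, the same bound holds with $z$ in place of $y_j$. Therefore

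$$|y_{t+1}|+|y_{t'}|\le\sum_{t<l<t'}|a_l|+\tfrac1{18}\big(|y_{t+1}|+|y_{t'+1}|\big).$$

For the first element $t$ of $\mathcal N$, we have $|y_t|\le|y_0|+\sum_{l<t}|a_l|$. For the last element $t$, we have $|y_{t+1}|\le|y_T|+\sum_{t<l<T}|a_l|$. Adding all these inequalities gives

$$\sum_{t\in\mathcal N}\big(|y_t|+|y_{t+1}|\big)\le|y_0|+|y_T|+\sum_{t\in\mathcal F}|a_t|+\frac19\sum_{t\in\mathcal N}|y_{t+1}|.$$

Since $|a_t|\le|y_t|+|y_{t+1}|$, this implies (B.11). ∎

We now show that the two residuals cannot both become small quickly.

**Lemma B.4.** *If $\omega T\le2\cdot10^{-6}$, then $|s_T|+\omega|y_T|\ge\frac45$.*

*Proof.* The case $T=0$ is immediate. For $T\ge1$, let

$$G=\sum_{t<T}g_t,\qquad H=\sum_{t<T}h_t,\qquad S=\max_{t\le T}|s_t|.$$

First, we bound $|s_T|$ from below. For $t\ge1$, the identity $s_t=q_{t+1}-\beta q_t$ gives

$$\operatorname{Re}\big((\hat q_{t+1}-\hat q_t)^*s_t\big)=\big(|q_{t+1}|+\beta|q_t|\big)\big(1-\operatorname{Re}(\hat q_t^*\hat q_{t+1})\big)\ge0.$$

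By (B.4), we also have $\operatorname{Re}(\hat q_{t+1}^*s_{t+1})=\operatorname{Re}(\hat q_{t+1}^*s_t)-\omega\operatorname{Re}b_t$. Starting from $\hat q_1^*s_0=1$ and applying these two relations alternately, we obtain from (B.6) that

$$|s_T|\ge\operatorname{Re}(\hat q_T^*s_T)\ge1-\omega(2.1H-1.6G).\tag{B.12}$$

The bound on $|b_t|$ in (B.6) also gives

$$S\le1+\omega(2.1H+2.4G).\tag{B.13}$$

Second, we bound $H$. Split $H=H_{\mathcal F}+H_{\mathcal N}$ according to the sets in Lemma B.3. For $t<T$,

$$|p_{t+1}|\operatorname{Im}a_t\le|p_{t+1}|h_t=|q_{t+1}|g_t\le Sg_t\sum_{j<T}\beta^j.$$

Since $\sum_{j<T}\beta^j\le\min\{T,\frac1{1-\beta}\}$, we have $(1+(1-\beta)T)\sum_{j<T}\beta^j\le2T$. Hence (B.5), (B.10) and (B.11) give

$$H_{\mathcal F}\le\tfrac{12}{0.9}\sqrt{2TSG}\le19\sqrt{TSG},\qquad2.5H_{\mathcal N}\le1+|y_T|+1.5G+3.2H_{\mathcal F}.$$

Combining these and using $44\sqrt{TSG}\le0.1G+4840\,TS$, we get

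$$H\le0.4(1+|y_T|)+0.6G+44\sqrt{TSG}\le0.4(1+|y_T|)+0.7G+4840\,TS.$$

Multiply by $\omega$, use $4840\,\omega T\le0.01$, and substitute (B.13). The result is

$$0.979\,\omega H\le0.724\,\omega G+0.4\,\omega(1+|y_T|)+0.01.$$

Multiplying by $2.2$ and using $\omega\le1/11$ yields

$$\omega(2.1H-1.6G)\le0.88\,\omega(1+|y_T|)+0.022\le\omega|y_T|+0.102.$$

Together with (B.12), this proves the lemma. ∎

*Proof of Theorem 3.1.* Define

$$\omega=\frac{16\epsilon^2}{R^2\Delta L},\qquad\tau=\frac{RL}{14\epsilon},\qquad F(X)=\frac{14\epsilon^2}{R^2L}\,f\big(\tau(X-X_0)\big).$$

The condition on $\epsilon$ gives $\omega<R^{-2}$. Since $\nabla F(X)=\frac\epsilon R\nabla f(\tau(X-X_0))$, Lemma B.1 shows that $F$ satisfies Assumption 2.1 with constant $14\tau\epsilon/R=L$. Also, $F(X_0)-F^\star=\frac78(1+\omega)\Delta\le\Delta$.

The polar factor is invariant under positive scaling. Thus, for any admissible run on $F$, the points $\tau(X_t-X_0)$ form an admissible run on $f$ from $0$, with step sizes $\tau\eta_t$. The rank claim follows from Lemma B.2.

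Let $c=10^{-11}$ and $t\le c(m-r)\Delta L/\epsilon^2$. Then $\omega t\le16\cdot6400\,c<2\cdot10^{-6}$. If $\|\nabla F(X_t)\|_{\rm nuc}\le\epsilon$, then (B.2) gives

$$|s_t|\le\tfrac12,\qquad\omega|y_t|\le\frac{\omega R}{2\sqrt6}\le\frac1{2\sqrt{66}}<0.1.$$

This contradicts Lemma B.4. ∎

### B.3 Proof of Theorem 3.2

We again pass to $f$, where the step sizes are $\eta_t'=\tau\eta_t$. Since $\beta=0$, we have $p_{t+1}=y_t$ and $q_{t+1}=s_t$.

If both residuals are nonzero, the computation leading to (B.8) applies to Muon with $\lambda_t=1$. It gives (B.4) with

$$a_t=\eta_t'\,\frac{6|y_t|+|s_t|}{\nu_t},\qquad b_t=\eta'_t\Big(\frac{11|s_t|+|y_t|}{\nu_t}+\Gamma\Big).$$

Comparing squares with (B.7) shows that the first fraction lies in $[1/\sqrt{11},\sqrt6]$ and the second in $[1/\sqrt6,\sqrt{11}]$.

If $s_t=0\ne y_t$, the update direction is $\mathcal E(\hat y_t\operatorname{Polar}(A))$. Then $s_{t+1}=0$ and $y_{t+1}=y_t-\sqrt6\,\eta_t'\hat y_t$. Similarly, if $y_t=0\ne s_t$, then $y_{t+1}=0$ and $s_{t+1}=s_t-\omega R\,\eta'_t\hat s_t$. If both vanish, the iterate does not move.

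Consider the two numbers $|y_t|/\sqrt6$ and $|s_t|/(\omega R)$. Since $\sqrt{66}<9$, each of them stays zero once it is zero, and otherwise evolves as

$$x\mapsto|x-\sigma\eta'_t|\quad\text{for some }\sigma\in[\tfrac19,1]\text{ that does not depend on }\eta'_t.\tag{B.14}$$

For (i), choose $\eta_0$ so that $s_1=0$, and then choose $\eta_1$ so that $y_2=0$.

For (ii), let $x_t$ be the larger of the two numbers. Then $x_0=\frac1{\omega R}=\frac{R\Delta L}{16\epsilon^2}\le\eta_0'$. If $x_t\le\frac{10}9\eta_t'$, then (B.14) gives $x_{t+1}\le\eta_t'=\frac{10}9\eta_{t+1}'$. By induction and (B.2),

$$\|\nabla F(X_t)\|_{\rm nuc}\le\frac\epsilon R\cdot2(6+\omega R^2)\,x_t\le\frac{14\epsilon}R\cdot\frac{10}9\tau\eta_t=\frac{10}9L\eta_t.\qquad∎$$

### B.4 Proof of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Let $\omega=14\mu/(LR^2)$ and $F(X)=\frac L{14}f(X-X_0)$. Then $\omega\le0.35R^{-2}<1/30$, and Assumption 2.1 holds by Lemma B.1. By (B.2),

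$$\|\nabla f\|_{\rm nuc}^2\ge2\big(6|y|^2+R^2|s|^2\big)\ge2\omega R^2f,$$

which gives Assumption 2.2 for $F$.

If $t\le c(m-r)L/\mu$, then $\omega t\le14\cdot6400\,c<2\cdot10^{-6}$. Lemma B.4 and (B.3) give $F(X_t)\ge\frac56\cdot\frac{16}{25}F(X_0)\ge\frac12F(X_0)$. This proves (i).

For (ii), let $\beta=0$ and $\Psi_t=|s_t|+\frac34\omega|y_t|$. By (B.4) and (B.6),

$$|s_{t+1}|\ge|s_t|+\omega(1.6g_t-2.1h_t),\qquad|y_{t+1}|\ge\big||y_t|-\operatorname{Re}a_t\big|.$$

If $|y_t|\ge10|s_t|$, then $g_t\ge10h_t$. Using $|y_{t+1}|\ge|y_t|-1.5g_t-3h_t$, we get

$$\Psi_{t+1}-\Psi_t\ge\omega(0.475g_t-4.35h_t)\ge0.$$

Otherwise, we use $|y_{t+1}|\ge2.8h_t-|y_t|$ to get

$$\Psi_{t+1}-\Psi_t\ge-1.5\,\omega|y_t|\ge-15\,\omega\Psi_t.$$

Since $\Psi_0\ge1$ and $15\omega\le\frac12$, it follows that $\Psi_t\ge(1-15\omega)^t\ge e^{-30\omega t}$. By (B.3), $F(X_t)\ge\frac56e^{-60\omega t}F(X_0)$. Finally,

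$$60\omega\le\frac{60\cdot14\cdot6400\,\mu}{(m-r)L}\le\frac{\mu}{c(m-r)L}.\qquad∎$$

*Proof of Theorem 3.4.* Write $Z=\nabla F(X_t)$ and $O=\operatorname{Polar}(Z)$. Let $W$ be the diagonal matrix with $W_{jj}=1/\|[O]_{j,:}\|_2$ on nonzero rows and $W_{jj}=1$ on zero rows. Then $W\succeq I$, and $D_{t+1}$ is a positive multiple of $WO$.

The matrix $OZ^\top$ is positive semidefinite, so its diagonal is nonnegative and

$$\langle Z,WO\rangle=\operatorname{tr}(WOZ^\top)\ge\operatorname{tr}(OZ^\top)=\|Z\|_{\rm nuc}>0.$$

The matrix $O^\top W^2O$ has trace at most $m$. It dominates the projection $O^\top O$, so at least $r$ of its eigenvalues are at least $1$. Hence $\|WO\|_{\rm op}^2\le m-r+1$. Substituting the chosen step size into (2.1) gives

$$F(X_t)-F(X_{t+1})\ge\frac{\langle Z,WO\rangle^2}{2L\|WO\|_{\rm op}^2}\ge\frac{\|Z\|_{\rm nuc}^2}{2L(m-r+1)}.\qquad∎$$
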